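# Near-Optimal Controlled Generation under Branching Priors with Sequential Monte Carlo Without Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Monte Carlo (SMC) is a standard correction for the bias of locally constrained decoding. It reads left to right and never backtracks, so when it fails it is unclear whether the constraint is hard or the algorithm is weak. We answer this question for a broad class of random instances. We assume a prior over language models and constraints under which an observable *state* of each prefix fixes the law of its subtree, given everything outside that subtree, up to a factor $\kappa$. We count calls, each of which extends a visited prefix by one token.

With $S$ states and strings of length $T$, one pass of SMC *without replacement* matches every algorithm that makes $m$ calls, using $O(\kappa^2m\log T)$ particles per state. The match holds on average over the prior, up to any fixed tolerance, in total variation and in all hockey-stick divergences at once. The sampler does not know the prior, while its competitor may. For fixed $\kappa$ and tolerance, its overhead of $ST$ in calls is optimal up to logarithms among algorithms that do not know the prior. When the prior is known, a budget-dependent twist removes the factor $S$, whereas twisting by expected future validity can be exponentially worse.

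## 1 Introduction

Many applications need a string from a language model (LM) that satisfies a constraint, such as a schema or a type system. The natural target is the LM conditioned on the constraint. Locally constrained decoding (LCD) enforces the constraint one token at a time, which distorts this target. Lipkin et al. (2025) make each LCD step cheap with adaptive weighted rejection sampling (AWRS), which never redraws a rejected token. They then use its weights within SMC to correct the distortion.

This leaves two questions. First, is SMC a good use of a finite budget? The same calls could be spent on backtracking, lookahead, tree search or a Markov chain. Existing analyses give conditions under which SMC or backtracking succeeds (Rohatgi et al., 2025; Golowich et al., 2026a). They do not say whether another method would succeed when those conditions fail. Second, what makes a constraint hard? For one token, Lipkin et al. express the cost of AWRS through *distractor* probabilities $p/(p+Z)$, where $p$ is the mass of an invalid token and $Z$ is the valid mass. One would like such a quantity for whole strings that applies to every algorithm.

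We answer both questions for *branching priors*, under which one part of the prefix tree says only a bounded amount about another once a state is known (Def. 1). The two ideas of AWRS carry over. The sampler avoids duplicate particles, and the analysis discounts each prefix by a distractor probability. Our contributions, for branching priors, are these:

- **One pass matches every algorithm.** SMC without replacement, stratified by state, matches any $m$-call algorithm up to an additive $\delta$ in expected distortion. It uses $O(\kappa^2m\delta^{-1}(\delta^{-1}+\log T))$ particles per state (Thm. 1). No value function, coverage bound or moment bound is assumed, and the result applies even when the posterior is out of reach.
- **A matching lower bound.** An algorithm that does not know the prior can need $\Omega(mST/\log^2S)$ calls for such a guarantee, even if it backtracks (Thm. 3).
- **A formula for difficulty.** A discounted normalizing constant determines the best attainable error, up to an additive constant tolerance and a factor $O(\kappa^2T\log T)$ in the budget (Cor. 2).
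- **A twist for finite budgets.** The discounted values define a twist that needs no stratification when the prior is known (Thm. 2). The conditional expectation of future validity can require exponentially many particles (Prop. 5).

The samplers are assembled from classical parts (§6). What is new is their comparison with arbitrary algorithms.

## 2 Background

**Global conditioning.** Fix a finite vocabulary $\mathcal V$ and a length $T$, padding shorter strings. Each prefix $u$ has a next-token distribution $p(\cdot\mid u)$ and a **potential** $\varphi(u)\in[0,\infty)$. For a hard constraint, $\varphi(u)\in\{0,1\}$ is the checker's verdict on the last token of $u$. Other values express soft constraints or rewards. The **posterior** $g$ on $\mathcal V^T$ is given by

$$\tilde g(x)=\prod_{t=1}^T p(x_t\mid x_{<t})\,\varphi(x_{\le t}),\qquad G=\sum_x\tilde g(x),\qquad g=\tilde g/G .$$

If $G=0$ we set $g\equiv0$.

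**Calls.** An **instance** $\omega$ gives each prefix $u$ a **record** $\omega_u$. The record holds $\varphi(u)$ and any side information. If $|u|<T$, it also holds $p(\cdot\mid u)$ and a **state** $s(ua)$ for each token $a$. For example, $s(ua)$ could be the parser state at $u$ together with a class of the token $a$. Records and states lie in standard Borel spaces.

An **algorithm** starts with the record of the empty prefix $\emptyset$. A **call** at $u$ returns $\omega_u$, and stands for one constraint check and one LM step. A prefix may be called only once, and only after its parent's record is known. The algorithm is otherwise arbitrary, and outputs a complete string that it has called or a failure symbol $\bot$. An algorithm that makes $m$ calls at arbitrary prefixes can be put in this form with $(m+1)T$ calls.

The instance is drawn from a **prior**. The **cost** of an algorithm is its expected number of calls, over the prior and its own coins.

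**Measuring distortion.** Let $q$ be the law of the output given $\omega$, and put $g(\bot)=0$. For $\gamma\ge0$, the **hockey-stick divergence** is

$$\Delta_\gamma(q)=\sum_y\big(q(y)-\gamma g(y)\big)_+=\max_A\big(q(A)-\gamma g(A)\big).$$

When $G>0$, $\Delta_1$ is the total variation distance from $g$. We call $\mathbb E\Delta_1$ the algorithm's **error**. Large values of $\gamma$ distinguish between samplers that are both far from $g$. We compare two output laws on the same instance by

$$\operatorname{gap}(q,q')=\sup_{\gamma\ge0}\big(\Delta_\gamma(q)-\Delta_\gamma(q')\big).$$

Taking $\gamma=0$ shows that the gap is nonnegative. A small expected gap therefore means a small gap on most instances.

**Branching priors.** Let $\omega^u=(\omega_{uy})_y$ be the subtree of records at and below $u$. Let $\mathcal O_u$ be the $\sigma$-field of all other records. It determines $s(u)$.

**Definition 1.** A prior is **$\kappa$-branching** if there are probability kernels $\rho_{t,s}$ on subtrees such that, for every nonempty prefix $u$, almost surely,

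$$\kappa^{-1}\rho_{|u|,s(u)}\ \le\ \operatorname{Law}(\omega^u\mid\mathcal O_u)\ \le\ \kappa\,\rho_{|u|,s(u)} .$$

Three families satisfy this definition.

- *Visible states.* Each record is drawn, with fresh randomness, from a law that depends on the depth and state of its prefix. Then $\kappa=1$. With one state, this includes Gibbs measures of branching random walks at every temperature.
- *Independent branches.* Each record is drawn, with fresh randomness, from a law that depends arbitrarily on the prefix and its ancestors' records. Taking this whole history as the state gives $\kappa=1$, possibly with infinitely many states.
- *Hidden context.* Records are functions of hidden labels that form a Markov chain down the tree. The transition densities depend on the depth, token and parent label, and lie in $[\kappa^{-1},\kappa]$ relative to one probability law per depth. Then a single state suffices, because the outside affects a subtree only through the law of its top label.

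## 3 Our Algorithms

### 3.1 Warm-up: SMC Without Replacement

Ordinary SMC lets each particle propose its own token, so many particles may coincide. We instead pool all one-token extensions and keep each at most once.

**Definition 2.** **SMC without replacement** starts from the particle $\emptyset$ with weight $w(\emptyset)=1$. For $t=1,\dots,T$:

1. Give each extension $ua$ of a particle $u$ the mass $\mu(ua)=w(u)p(a\mid u)$. The **candidates** $C_t$ are the extensions of positive mass.
2. Choose a probability $\pi(u)$ for each $u\in C_t$, using only what has been seen so far. Keep each candidate independently with its probability.
3. Call each kept candidate and set $w(u)=\mu(u)\varphi(u)/\pi(u)$. These are the new particles.

Let $W$ be the final total weight. Return $X=x$ with probability $w(x)/W$, or $\bot$ if $W=0$.

**Proposition 1.** On every instance, $\mathbb E[W\mathbf 1\{X=x\}\mid\omega]\le\tilde g(x)$ for all $x$, with equality if $\pi$ is always positive. (App. C)

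For step 2 we use the **capped allocation** of an integer budget $N$ to scores $z(u)\ge0$. If at most $N$ scores are positive, it sets $\pi(u)=\mathbf 1\{z(u)>0\}$ and has threshold $\tau=0$. Otherwise it sets

$$\pi(u)=\min\{1,z(u)/\tau\},\qquad\text{with }\tau>0\text{ chosen so that }\sum_u\pi(u)=N .$$

### 3.2 The Stratified Sampler

**Definition 3.** The **stratified sampler** groups the candidates by state. Within each group, it applies the capped allocation of $N$ to the scores $\mu(u)$.

With $S$ states, it makes at most $SNT$ calls in expectation, in $T$ batches, whatever the size of the vocabulary. It uses no knowledge of the prior, and $W$ is unbiased for $G$. For $k\ge1$ and $\delta\in(0,1)$, write

$$\eta(k)=\frac1k+2Te^{-k/8},\qquad k_\delta=\max\Big\{\frac3\delta,\ 8\ln\frac{6T}{\delta}\Big\},$$

so that $\eta(k_\delta)\le2\delta/3$.

**Theorem 1.** Let the prior be $\kappa$-branching with finitely many states, and let $q_N$ be the output law of the stratified sampler. For every algorithm with cost at most $m$ and output law $q$, and every $k\ge1$,

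$$\mathbb E\operatorname{gap}(q_N,q)\ \le\ \frac{\kappa^2km}{N}+\eta(k).\tag{1}$$

In particular, $\mathbb E\operatorname{gap}(q_N,q)\le\delta$ whenever $N\ge3\kappa^2k_\delta m/\delta$.

The competitor may be designed for the prior and may use unlimited computation. The bound (1) is affine in $m$, so it also holds for mixtures of $\kappa$-branching priors with the same states. Distant branches may thus be strongly dependent through unknown shared parameters.

After a small correction, the comparison extends to all $f$-divergences, including KL in both directions.

**Corollary 1.** In the setting of Thm. 1, fix an instance with $G>0$. There is a law $q'$ within total variation $\operatorname{gap}(q_N,q)$ of $q_N$ such that $D_f(q'\|g)\le D_f(q\|g)$ for every $f$-divergence. (App. D)

### 3.3 The Twisted Sampler

To prove Thm. 1, we identify how much of $G$ is accessible at a given budget. Fix a rate $\lambda>0$. We define four quantities backward from depth $T$, starting with

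$$h(u)=\begin{cases}\varphi(u)&|u|=T,\\ \varphi(u)\sum_a p(a\mid u)\,v(ua)&|u|<T.\end{cases}$$

This is a function of the subtree $\omega^u$. The **reference mass** at depth $t$ and state $s$ is

$$r_t(s)=\inf\Big\{r>0:\ \mathbb E_{\rho_{t,s}}\Big[\frac{h}{h+r}\Big]\le\lambda\Big\}.$$

Write $r(u)=r_{|u|}(s(u))$. With $0/0=0$, the **distractor probability** and **discounted value** of $u$ are

$$d(u)=\frac{h(u)}{h(u)+r(u)},\qquad v(u)=h(u)\big(1-d(u)\big)=r(u)\,d(u).$$

Without the factors $1-d$, this recursion would compute the true **future validity** $F(u)$. The discount removes little from a subtree whose value is well below its reference mass, and caps an exceptionally valuable subtree at that mass. At the root, put

$$V_\lambda=\sum_a p(a\mid\emptyset)\,v(a),\qquad R_\lambda=V_\lambda/G\in[0,1],$$

with $R_\lambda=0$ if $G=0$.

**Definition 4.** The **twisted sampler** with rate $\lambda$ applies one capped allocation of $N$ to the scores $\mu(u)r(u)$ of all candidates.

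The next two propositions hold for every $\kappa$-branching prior. The first says that an algorithm with far fewer than $1/(\kappa\lambda)$ calls can cover at most about a fraction $R_\lambda$ of the posterior. The second says that our samplers cover that much.

**Proposition 2.** Every algorithm with cost at most $m$ and output law $q$ satisfies

$$\mathbb E\sup_{\gamma\ge0}\big[(1-\gamma R_\lambda)_+-\Delta_\gamma(q)\big]\le\kappa\lambda m.\qquad\text{(App. B)}$$

**Proposition 3.** Suppose $k=\lambda N/\kappa\ge1$. The output law $q_N$ of the stratified sampler, or of the twisted sampler with rate $\lambda$, satisfies

$$\mathbb E\sup_{\gamma\ge0}\big[\Delta_\gamma(q_N)-(1-\gamma R_\lambda)_+\big]\le\eta(k).\qquad\text{(App. C)}$$

Adding these bounds at $\lambda=\kappa k/N$ proves Thm. 1, and also the following.

**Theorem 2.** For a $\kappa$-branching prior with any state space, the twisted sampler with rate $\lambda=\kappa k/N$, where $k\ge1$, satisfies (1). Its cost is at most $NT$.

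Taking $\gamma=1$ in the two propositions gives the formula for difficulty. Let $\operatorname{err}(m)$ be the infimum of the error over all algorithms of cost at most $m$.

**Corollary 2.** For every $\kappa$-branching prior, $\lambda>0$ and $\delta\in(0,1)$,

$$\operatorname{err}\Big(T\Big\lceil\frac{\kappa k_\delta}{\lambda}\Big\rceil\Big)-\delta\ \le\ 1-\mathbb ER_\lambda\ \le\ \operatorname{err}\Big(\frac{\delta}{\kappa\lambda}\Big)+\delta .$$

## 4 Lower Bounds and Separations

All constructions in this section use hard constraints.

**The overhead.** For $\kappa=1$ and $\delta=0.1$, Thm. 1 uses $O(mST\log T)$ calls. No algorithm that is ignorant of the prior can improve on this by more than logarithmic factors.

**Theorem 3.** Let $S\ge2$, $T\ge2\ln(20S)$ and $m\ge4T$. For a large enough vocabulary, there are $1$-branching priors $P_1,\dots,P_S$ with the same $S$ states such that:

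1. Each $P_i$ admits an algorithm of cost at most $m$ and error at most $0.1$.
2. Any single algorithm with error at most $0.2$ under every $P_i$ has cost at least $mST/\big(2000\ln^2(20S)\big)$ under some $P_i$.

(App. E)

**Duplicate particles.** Thm. 1 fails for SMC with independent proposals, including AWRS-SMC.

**Proposition 4.** Consider any SMC method whose $N$ particles draw their first tokens independently from the LM or from LCD. For every $N$, there is a $1$-branching prior with one state and $T=2$ on which its expected gap against a six-call algorithm is at least $1/5$. (App. F)

**The usual twist.** If $F(u)$ were known, it would be the ideal twist. Regressing it on the available information instead gives the **mean twist** $\mathbb E[F(u)\mid s(u)]$.

**Proposition 5.** For $T=n+1\ge2$, there is a $1$-branching prior with three states on which a $T$-call algorithm has error at most $(2/3)^n$. On this prior, Def. 4 with the mean twist in place of $r$ has error at least $1-(2/3)^n-N(3/4)^n$. (App. F)

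**Dependence between branches.** Some restriction on the prior is necessary. Call an algorithm **one-pass** if it makes its calls in nondecreasing order of length.

**Proposition 6.** For $T=2n+2$, there is a prior that admits an exact sampler with at most $3T$ calls, while every one-pass algorithm of cost $Q$ has error at least $1-2\sqrt{Q2^{-n}}$. (App. F)

## 5 Results & Discussion

**A large advantage for search requires information transfer.** With independent branches, backtracking and lookahead save at most a factor $O(T\log T)$ over the twisted sampler at fixed tolerance. A larger saving requires one branch to be informative about another, as in Prop. 6.

**States can replace a learned twist.** The stratified sampler never computes $r$. Because $r$ is constant within each group, the sampler keeps every candidate at least as often as the twisted rule would, for all rates $\lambda$ at once.

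**The twist should depend on the budget.** A mean can be dominated by subtrees too rare to be found. The reference mass limits the influence of events rarer than $\lambda$. It need not be exact: a twist between $r$ and $\alpha r$ has the same guarantee with $\lceil\alpha N\rceil$ particles (App. C).

**Limitations.** The guarantees are averages over a prior, and we do not test whether particular LMs and constraints admit small $S$ and $\kappa$. We count only calls, and computing $r$ from a prior may be expensive. We do not show that the dependence on $\delta$ or $\kappa$ is optimal, or that the factor $T$ is needed when the prior is known.

## 6 Related Work

One line of work designs particle methods without duplicates. The capped allocation is that of Fearnhead & Clifford (2003), who prove it optimal for the squared error of one resampling step. Independent thinning with reweighting is rejection control (Liu et al., 1998); see also Shah & Kroese (2018) and Kool et al. (2019). Stratifying a tree by state goes back to Chen (1992), and Anderson et al. (2017) keep one beam per automaton state. We use these constructions essentially unchanged.

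A second line analyzes guided generation. Aldous & Vazirani (1994), Rohatgi et al. (2025), Zhu & Lu (2026) and Golowich et al. (2026a) give guarantees when the tree is balanced or a supplied value function is accurate. Golowich et al. (2026a) also prove a worst-case limit on myopic particle methods. Golowich et al. (2026b) prove a nearly quadratic lower bound for sampling with an approximate oracle, which parallels the factor $T$ in Thm. 3. Yang & Klein (2021) and Zhao et al. (2024) learn predictors of future validity. Our benchmark is instead the best algorithm at a given budget, with no value function supplied.

The closest setting is search in random trees (Karp & Pearl, 1983; Pemantle, 2009; Addario-Berry & Maillard, 2020). Ho & Maillard (2022) give an efficient sampler and a hardness result, at different temperatures, for branching random walks. Legrand & Maillard (2024) suggest that beam search is close to optimal for maximizing the continuous random energy model. To our knowledge, no earlier work compares the output law of SMC with that of every algorithm over a general class of priors.

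Two ideas in our proofs have precedents. Prop. 2 is a soft form of an argument used by Pemantle and by Addario-Berry and Maillard: each query is unlikely to open an exceptional subtree. The rule $1/v=1/h+1/r$ is the series law for conductances, which Lyons (1992) relates to percolation on trees.

## 7 Conclusion

Under a branching prior with $S$ states and fixed $\kappa$, one pass of SMC without duplicates matches any generation algorithm to a fixed tolerance, at $O(ST\log T)$ times its cost. Without knowledge of the prior, this overhead is optimal up to logarithms. The distractor probability that governs AWRS for one token, applied recursively, determines how much of the posterior is within reach.

## A Discounted Values

Throughout Apps. A–C, the prior is $\kappa$-branching and $\lambda$ is fixed. We write $V=V_\lambda$ and $R=R_\lambda$.

**Lemma 1.** For every nonempty $u$, the reference mass $r(u)$ is finite and $\mathbb E[d(u)\mid\mathcal O_u]\le\kappa\lambda$. On the event $r(u)>0$, also $\mathbb E[d(u)\mid\mathcal O_u]\ge\lambda/\kappa$.

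*Proof.* The states of all strict descendants of $u$ are listed in $\omega^u$. By backward induction, $h(u)$ is therefore a finite measurable function of $\omega^u$, and it is the same function for all $u$ of a given depth.

The map $r\mapsto\mathbb E_{\rho_{t,s}}[h/(h+r)]$ is continuous and nonincreasing on $(0,\infty)$. It tends to $0$ as $r\to\infty$ and to $\rho_{t,s}(h>0)$ as $r\downarrow0$. Hence $r_t(s)$ is finite. It is measurable in $s$, because the infimum may be taken over rationals.

If $r_t(s)>0$, continuity gives $\mathbb E_{\rho_{t,s}}d=\lambda$. If $r_t(s)=0$, then $d=\mathbf 1\{h>0\}$ has mean at most $\lambda$. Def. 1 changes these means by a factor of at most $\kappa$. ∎

Unrolling the recursion for $v$ gives

$$V=\sum_x\tilde g(x)\,c(x),\qquad c(x)=\prod_{t=1}^T\big(1-d(x_{\le t})\big)\in[0,1].\tag{2}$$

## B Proof of Proposition 2

Set $c(\bot)=1$ and $\ell(\omega)=\sum_yq(y)(1-c(y))\ge0$. Since $0\le c\le1$, (2) gives

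$$\Delta_\gamma(q)\ge\sum_yc(y)\big(q(y)-\gamma g(y)\big)=1-\ell(\omega)-\gamma R .$$

Also $\Delta_\gamma(q)\ge0$. Hence $(1-\gamma R)_+-\Delta_\gamma(q)\le\ell(\omega)$ for every $\gamma$.

If the output $X$ is a string, all of its nonempty prefixes have been called. So in every case

$$1-c(X)\le\sum_u\mathbf 1\{u\text{ is called}\}\,d(u).$$

No record in $\omega^u$ is seen before $u$ is called. Whether $u$ is called is therefore determined by $\mathcal O_u$ and the algorithm's coins, which are independent of $\omega$. By Lemma 1,

$$\mathbb E\,\ell(\omega)\le\kappa\lambda\sum_u\Pr[u\text{ is called}]\le\kappa\lambda m.\qquad∎$$

## C Proofs of Propositions 1 and 3

**Proof of Proposition 1.** Give weight zero to every prefix that is not kept. Conditionally on $\omega$ and the earlier steps, $w(ua)$ has mean at most $w(u)p(a\mid u)\varphi(ua)$. Equality can fail only if $ua$ is a candidate with $\pi(ua)=0$. Induct along $x$, and use $\mathbb E[W\mathbf 1\{X=x\}\mid\omega]=\mathbb E[w(x)\mid\omega]$. ∎

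### C.1 A common property of the two samplers

At step $t$ of either sampler, consider the capped allocation of $N$ to the scores $\mu(u)r(u)$ of its current candidates. Let $\pi^*$ be this allocation and $\tau_t$ its threshold. The rest of the proof uses only that

$$\pi(u)\ge\pi^*(u)\quad\text{for all }u\in C_t.\tag{3}$$

The twisted sampler satisfies (3) with equality. For the stratified sampler we use the following fact.

**Lemma 2.** If $\sum_u\min\{1,z(u)/\sigma\}\le N$ for some $\sigma>0$, then the capped allocation of $N$ to $z$ is at least $\min\{1,z(u)/\sigma\}$ at every $u$.

*Proof.* This is clear if at most $N$ scores are positive. Otherwise, the sum is nonincreasing in $\sigma$, and strictly decreasing wherever it is at most $N$. So the threshold is at most $\sigma$. ∎

Consider the group with state $s$. If $r_t(s)=0$, then $\pi^*=0$ on it. If $r_t(s)>0$ and $\tau_t=0$, the group has at most $N$ members and all are kept. Otherwise, apply Lemma 2 to the scores $\mu$ with $\sigma=\tau_t/r_t(s)$. This proves (3).

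A twist between $r$ and $\alpha r$ with budget $\lceil\alpha N\rceil$ also satisfies (3). This is immediate if $\tau_t=0$, and otherwise follows from Lemma 2 with $\sigma=\tau_t$.

### C.2 The discount pays for the sampling noise

Define

$$M_t=\sum_{u\in C_t}\mu(u)v(u)\quad(1\le t\le T),\qquad M_{T+1}=W .$$

Then $M_1=V$. By the definition of $h$, for $1\le t\le T$,

$$M_{t+1}=\sum_{u\in C_t\text{ kept}}\frac{\mu(u)h(u)}{\pi(u)} .\tag{4}$$

Write $\mathbb E_t$ for expectation given $\omega$ and the coins of the steps before $t$.

**Lemma 3.** If $\theta\ge0$ and $\theta\tau_t\le1$, then $\mathbb E_t\,e^{-\theta M_{t+1}}\le e^{-\theta M_t}$.

*Proof.* By (4), the left side is a product over candidates. It suffices to bound the factor of each candidate $u$ by $e^{-\theta\mu v}$, where we drop the argument $u$.

If $r=0$, then $v=0$ and the factor is at most $1$. If $\pi=1$, the factor is $e^{-\theta\mu h}\le e^{-\theta\mu v}$.

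In the remaining case, (3) gives $\tau_t>0$ and $\pi\ge\mu r/\tau_t>0$. Put $y=\theta\mu h/\pi$, so that $y\le h/r$. Since $1-e^{-y}\ge y/(1+y)$, the factor is

$$1-\pi(1-e^{-y})\le\exp\Big(-\frac{\pi y}{1+y}\Big)\le\exp\Big(-\frac{\theta\mu h}{1+h/r}\Big)=e^{-\theta\mu v}.\qquad∎$$

### C.3 The threshold is small

**Lemma 4.** Let $E_t$ be the event $M_t\ge k\tau_t/2$. Over the prior and the coins, $\Pr[E_t^c]\le e^{-k/8}$.

*Proof.* Condition on all records of depth less than $t$ and on the coins of the earlier steps. This fixes $C_t$, $\tau_t$, and the values of $\mu$, $r$ and $\pi^*$ on $C_t$. If $\tau_t=0$, then $E_t$ holds.

Otherwise, list the candidates as $u_1,u_2,\dots$ and put $\xi_i=\pi^*(u_i)d(u_i)\in[0,1]$. Since $v=rd$ and $\mu r\ge\tau_t\pi^*$,

$$M_t\ge\tau_t\sum_i\xi_i .$$

The conditioned records and the subtrees of $u_1,\dots,u_{i-1}$ all lie outside the subtree of $u_i$. Moreover, $\pi^*(u_i)>0$ implies $r(u_i)>0$. Lemma 1 therefore gives

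$$\mathbb E[\xi_i\mid\xi_1,\dots,\xi_{i-1}]\ge\pi^*(u_i)\lambda/\kappa .$$

These lower bounds sum to $N\lambda/\kappa=k$. Applying $e^{-\xi}\le1-(1-e^{-1})\xi$ to one term at a time yields $\mathbb E\exp(-\sum_i\xi_i)\le\exp(-(1-e^{-1})k)$. By Markov's inequality,

$$\Pr\Big[\sum_i\xi_i<k/2\Big]\le e^{-(1/2-1/e)k}\le e^{-k/8}.\qquad∎$$

### C.4 The final weight is rarely far below $V$

Let $L=(1-W/V)_+$, with $L=0$ if $V=0$.

**Lemma 5.** $\mathbb EL\le\eta(k)$.

*Proof.* Fix $\omega$ with $V>0$. Put $b=3k/8$ and $\theta=b/V$. We claim that on $E_t$,

$$\mathbb E_t\,e^{-\theta M_{t+1}}\le e^{-\theta M_t}+e^{-k/2}.\tag{5}$$

If $\theta\tau_t\le1$, this follows from Lemma 3. Otherwise $\theta>1/\tau_t$, and Lemma 3 at $1/\tau_t$ bounds the left side by $e^{-M_t/\tau_t}\le e^{-k/2}$.

Let $A_t=E_1\cap\dots\cap E_t$. Given $\omega$, this event is determined before the coins of step $t$ are tossed. Multiplying (5) by $\mathbf 1_{A_t}$ and iterating gives

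$$\mathbb E\big[e^{-\theta W}\mathbf 1_{A_T}\mid\omega\big]\le e^{-b}+Te^{-k/2}.$$

Since $y_+\le e^{y-1}$ for real $y$, and $eb\ge k$, we have $L\le e^{b-\theta W}/k$. Also $L\le1$. Hence

$$\mathbb E[L\mid\omega]\le\frac{1+Te^{-k/8}}{k}+\Pr[A_T^c\mid\omega].$$

Average over $\omega$, and use Lemma 4 and $k\ge1$. ∎

### C.5 From the weight to the output law

If $V=0$, then $\Delta_\gamma(q_N)\le1=(1-\gamma R)_+$. Suppose $V>0$. For any set $A$ of outputs, Prop. 1 gives $g(A)\ge\mathbb E[W\mathbf 1\{X\in A\}\mid\omega]/G$. This remains true if $\bot\in A$, because $W=0$ when $X=\bot$. Thus

$$q_N(A)-\gamma g(A)\le\mathbb E\big[(1-\gamma W/G)_+\mid\omega\big].$$

For $y,z\ge0$ we have $(1-yz)_+\le(1-y)_++(1-z)_+$. Take $y=\gamma R$ and $z=W/V$, and maximize over $A$:

$$\Delta_\gamma(q_N)\le(1-\gamma R)_++\mathbb E[L\mid\omega].$$

The last term does not depend on $\gamma$, so Lemma 5 proves Prop. 3. ∎

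## D Proof of Corollary 1

Let $\varepsilon=\operatorname{gap}(q_N,q)$. If $\Delta_1(q_N)\le\varepsilon$, take $q'=g$.

Otherwise, remove mass $\varepsilon$ from the outcomes with the largest ratios $q_N/g$, starting with those where $g=0$. This levels the top ratios down to some $\gamma_1\in(1,\infty]$. Add the same mass to the outcomes with the smallest ratios, leveling them up to some $\gamma_0<1$. Call the result $q'$.

For $\gamma_0\le\gamma\le\gamma_1$, we have $\Delta_\gamma(q')=\Delta_\gamma(q_N)-\varepsilon\le\Delta_\gamma(q)$. For other $\gamma$, we have $\Delta_\gamma(q')=(1-\gamma)_+$, the least value possible for any law. So $\Delta_\gamma(q')\le\Delta_\gamma(q)$ for all $\gamma$.

The claim now follows from the integral representation of $f$-divergences (Liese & Vajda, 2006). For convex $f$ with $f(1)=0$ and second-derivative measure $f''$, it reads

$$D_f(q\|g)=\int_{(0,\infty)}\big(\Delta_\gamma(q)-(1-\gamma)_+\big)\,f''(d\gamma).\qquad∎$$

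## E Proof of Theorem 3

**Construction.** Let the LM be uniform on $K$ tokens, where $S$ divides $K$. Split the possible first tokens into $S$ equal **arms**, and let the state of a prefix be its arm. Put

$$z=T/m\le\tfrac14,\qquad\beta=(20S)^{1/T}-1\le\frac{2\ln(20S)}{T}\le1 .$$

Under $P_i$, the verdicts $\varphi(u)$ are independent Bernoulli variables, with mean $z(1+\beta)$ in arm $i$ and mean $z$ elsewhere. Each $P_i$ is $1$-branching.

**An algorithm that knows $i$.** At each step, call the extensions within arm $i$ in uniformly random order until one passes, and move to it. Output $\bot$ if none passes. The cost is at most $T/z=m$.

Let $K\to\infty$ with the other parameters fixed. Call a *group* either the children of a nonempty prefix or the first tokens of an arm. There are polynomially many groups in $K$, each of size at least $K/S$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every group's passing fraction is within $K^{-1/4}$ of its mean.

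On this event, the output law is within $o(1)$ in total variation of $g$ conditioned on arm $i$. Also

$$g(\text{arm }i)=\frac{20S}{21S-1}+o(1).$$

So for large $K$, the error is at most $0.1$ and $\mathbb E\,g(\text{arm }i)\ge0.95$.

**An algorithm that does not know $i$.** Suppose an algorithm has error at most $0.2$ and cost at most $Q$ under every $P_i$. Under $P_i$, its output lies in arm $i$ with probability at least $0.75$. Stop it with output $\bot$ if it would exceed $20Q$ calls. By Markov's inequality, this probability is still at least $0.7$.

Let $P_0$ give every verdict mean $z$. Let $Q_i$ be the stopped algorithm's expected number of calls in arm $i$ under $P_0$, so that $\sum_iQ_i\le20Q$. By the chain rule, the KL divergence of its transcript law under $P_0$ from that under $P_i$ is

$$Q_i\,\mathrm{KL}\big(\mathrm{Ber}(z)\,\|\,\mathrm{Ber}(z+z\beta)\big)\le\frac{Q_i\,z^2\beta^2}{(z+z\beta)(1-z-z\beta)}\le2Q_iz\beta^2 .$$

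Pinsker's inequality gives $0.7\le P_0(\text{output in arm }i)+\sqrt{Q_iz\beta^2}$. Averaging over $i$ and using concavity,

$$0.7\le\frac1S+\sqrt{\frac{20Qz\beta^2}{S}} .$$

Since $S\ge2$,

$$Q\ge\frac{S}{500z\beta^2}\ge\frac{mST}{2000\ln^2(20S)}.\qquad∎$$

## F Proofs of Propositions 4–6

In all three constructions, $\mathcal V=\{0,1\}$.

**Proposition 4.** Put $\alpha=1/(5N+10)$. Let $p(1\mid\emptyset)=\alpha$, and let $p(1\mid u)=\alpha^2$ for $|u|=1$. Both first tokens pass. Each complete string passes independently with probability $1/2$. Six calls reveal the whole instance, which allows exact sampling whenever $G>0$.

With probability $1/4$, the string $00$ fails and $10$ passes. The posterior probability of starting with $0$ is then at most $\alpha^2/(\alpha(1-\alpha^2))\le2\alpha$. Some particle starts with $1$ with probability at most $N\alpha$. The expected gap is therefore at least $(1-(N+2)\alpha)/4=1/5$. ∎

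**Proposition 5.** The first token is uniform and always passes.

- Below $0$, the LM is uniform and all incomplete prefixes pass. Each complete string passes independently with probability $3^{-n}$.
- Below $1$, the token $1$ has probability $1/4$, and a prefix passes exactly when it ends in $1$.

One state covers the first branch. Two more record the last token in the second branch. With probability at least $1-(2/3)^n$, the only valid string is $1^T$, and outputting it takes $T$ calls.

For the mean twist, assume $N\le2^n$, since the claim is otherwise trivial. Let $t$ be the first step with $2^{t-1}\ge N$. Before step $t$, every candidate of positive score is kept. At step $t$, the first branch has $2^{t-1}$ candidates with equal scores summing to $3^{-n}/2$. The only other positive score is $4^{-n}/2$, for $1^t$.

Since $\pi(1^t)>0$, the probabilities in the first branch sum to less than $N\le2^{t-1}$, so none is capped at $1$. Hence $3^{-n}/(2\tau)\le N$, which gives $\pi(1^t)\le N(3/4)^n$. The sampler cannot output $1^T$ unless it keeps $1^t$. ∎

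**Proposition 6.** Let the LM be uniform, and draw $\sigma\in\{0,1\}^n$ uniformly.

- Among prefixes starting with $0$, those of length at most $n$ pass. At length $n+1$, only $0\sigma$ passes. A longer prefix passes exactly when it ends in $0$.
- Among prefixes starting with $1$, those of length at most $n+1$ pass. For $1\le j\le n$, a prefix of length $n+1+j$ passes exactly when it ends in $\sigma_j$. All complete strings fail.

The only valid string is $0\sigma0^{n+1}$. An algorithm can read $\sigma$ from the second branch and then generate this string, with at most $3T$ calls in total.

A one-pass algorithm can succeed only if it calls $0\sigma$ before making any deeper call. Until then, it learns only that its previous guesses were wrong. For any $J>0$, it therefore calls $0\sigma$ within its first $J$ calls with probability at most $J2^{-n}$. It makes more than $J$ calls with probability at most $Q/J$. Taking $J=\sqrt{Q2^n}$ bounds its success probability by $2\sqrt{Q2^{-n}}$. ∎
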